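# How Many Rounds of the Exponential Mechanism Does Private PCA Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri, Sarwate and Sinha approximate principal components privately with one draw from the exponential mechanism. For correlation $\rho$ with the top eigenvector, their upper bound on the sample complexity grows like $(1-\rho)^{-1}$, up to a logarithm, and their lower bound like $(1-\rho)^{-1/2}$. We show that these exponents are the two ends of a hierarchy. Consider algorithms that make $R$ adaptive, purely private draws from exponential mechanisms whose scores are sums over the records. If the scores are polynomials of bounded degree in the record, then finding the top-$k$ subspace to within angle $\alpha$ has sample complexity

$$\Theta\Big(\frac{d}{\epsilon\Delta}\,\alpha^{-2^R/(2^R-1)}\Big),$$

where $d$ is the dimension, $\epsilon$ the privacy parameter and $\Delta$ the eigengap. The constants do not depend on $k$ or $R$. For $k=1$, the exponent of $\alpha$ is optimal for arbitrary scores, and with one round the whole rate is. Among one-round algorithms with quadratic scores, the original algorithm has the optimal leading constant for every positive spectrum.

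## 1 Introduction

Principal components analysis (PCA) summarizes points in $\mathbb R^d$ by the top $k$ eigenvectors of their second moment matrix. When each point describes a person, the summary can disclose information about that person. Differential privacy (Dwork et al., 2006) limits this disclosure, and its cost can be measured by the number of records needed for a given accuracy.

Chaudhuri, Sarwate and Sinha (2012) proposed the algorithm PPCA for this task. It is an instance of the exponential mechanism (McSherry and Talwar, 2007), which favors outputs with a high score. The score of a subspace is the variance it captures. This score is *additive*: each record contributes one term to a sum. Additive scores also arise whenever the exponential mechanism is applied to an empirical risk or a log-likelihood.

For $k=1$, they showed that about $d/(\epsilon\Delta(1-\rho))$ records suffice for PPCA, and that every private algorithm needs $\Omega(d/(\epsilon\Delta\sqrt{1-\rho}))$. They left open the case of general $k$. Their lower bound is now known to be attainable by adding suitable noise to the second moment matrix (d'Orsi and Novikov, 2025). This does not tell us how far their method can go. One could change the score or the base measure, sample in a larger space and decode, or let each draw guide the next.

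The goal of this paper is to determine what these changes can achieve. We find that the exponent of $1-\rho$ depends only on the number $R$ of adaptive draws.

| Rounds $R$ | 1 | 2 | 3 | $\log_2\log\frac1{1-\rho}$ |
|---|---|---|---|---|
| Growth of the sample complexity | $(1-\rho)^{-1}$ | $(1-\rho)^{-2/3}$ | $(1-\rho)^{-4/7}$ | $(1-\rho)^{-1/2}$ |

Our main contribution is the lower bounds. The matching upper bounds come from repeating PPCA on shrinking neighborhoods. For scores of bounded degree, the bounds agree up to constants in all of $d,k,\epsilon,\Delta,R$ and the accuracy.

The reason for the hierarchy is as follows. The Fisher information of an additive draw is essentially the second derivative of its log-partition function, and privacy bounds the first derivative. The second derivative can therefore be large only on a small region, which the earlier draws must have located. One integration by parts turns this observation into a recursion on the number of rounds.

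One case is not fully resolved. For arbitrary scores and $R\ge2$, we determine the exponent of the accuracy but not the power of $d$.

### Related Work

The closest work concerns the inefficiency of particular exponential mechanisms. Wasserman and Zhou (2010) found noise of order $n^{-1/2}$ in mean estimation. Foulds et al. (2016) showed that private posterior sampling (Dimitrakakis et al., 2013; Wang et al., 2015) loses asymptotic efficiency in exponential families. Awan et al. (2019) proved a central limit theorem at scale $n^{-1/2}$ for smooth, strongly concave scores with a fixed base measure, and asked which scores give negligible noise. Reimherr and Awan (2019) obtained negligible noise with a score that is not additive. Our lower bounds hold at finite $n$ and range over all output spaces, base measures and decoders. In particular, for worst-case PCA, no single additive draw has error $o(n^{-1/2})$, while two draws achieve $n^{-3/4}$.

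Kapralov and Talwar (2013) and Amin et al. (2019) draw eigenvectors one at a time. Mangoubi et al. (2022) study the exponential mechanism on unitary orbits and prove packing lower bounds. Yun and Dudeja (2025) find the exact utility and privacy of PPCA as $d\to\infty$ with $k$ fixed. For unrestricted pure privacy, d'Orsi and Novikov (2025) and d'Orsi, Novikov and McKelvie (2026) give optimal rates for covariance release. Packing bounds apply to all private algorithms, so they cannot give the separations proved here.

Several of our tools are borrowed. Localizing before sampling appears in Bassily et al. (2014), and repeated localization in Feldman et al. (2020). We pass from information to error by versions of the van Trees inequality (Gill and Levit, 1995), which Barnes et al. (2020) used for local privacy. Weighting instances by their partition function is the planting device of random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008). Exponents of a similar form occur in batched bandits (Perchet et al., 2016; Gao et al., 2019).

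## 2 Preliminaries

Throughout, $d\ge3$ and $1\le k\le d/2$. A data set is $\mathcal D=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$ and $\|x_i\|\le1$. Its second moment matrix $A=\frac1n\sum_i x_ix_i^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We write $P$ for the projector onto its top $k$ eigenvectors. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

An algorithm outputs an orthogonal projector $\hat P$ of rank $k$. The error $\|\hat P-P\|$ is the sine of the largest principal angle between the two subspaces. The sum of the squared sines is

$$L=\tfrac12\|\hat P-P\|_{\mathrm F}^2=k-\operatorname{tr}(\hat PP)\le k\|\hat P-P\|^2 .$$

**Definition 1.** An algorithm is *$(\alpha,\eta)$-accurate at gap $\Delta$* if $\mathbb P(\|\hat P-P\|\le\alpha)\ge1-\eta$ on every data set of $n$ points with $\lambda_k-\lambda_{k+1}\ge\Delta$.

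For $k=1$, error at most $\alpha$ means correlation at least $\rho=\sqrt{1-\alpha^2}$. Thus $\alpha$ is of order $\sqrt{1-\rho}$.

**Definition 2.** An algorithm is *$\epsilon$-differentially private* if replacing one record changes the probability of every event by a factor of at most $e^\epsilon$.

We use the abbreviations

$$N=\frac{n\epsilon\Delta}{d},\qquad \gamma_R=\frac{2^R}{2^R-1}=\frac1{1-2^{-R}} .$$

## 3 Algorithms and results

### 3.1 Additive exponential mechanisms

**Definition 3.** An *additive draw* is given by a $\sigma$-finite measure space $(\mathcal Y,\mu)$ and a measurable real-valued score $s(y,x)$. It samples $y$ from the density

$$\frac1{Z(\mathcal D)}\exp\Big(\sum_{i=1}^n s(y,x_i)\Big)$$

with respect to $\mu$, where $0<Z(\mathcal D)<\infty$. The score has *degree $q$* if each $s(y,\cdot)$ is a polynomial of degree at most $q$. It is *quadratic* if $s(y,x)=x^TM(y)x$ for symmetric matrices $M(y)$.

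**Definition 4.** An *$R$-round algorithm with budget $\epsilon$* makes additive draws $y_1,\dots,y_R$ and outputs a possibly randomized function of them. The base measure, the score and a number $\epsilon_r\ge0$ for round $r$ may depend measurably on $y_1,\dots,y_{r-1}$. For every history, round $r$ is $\epsilon_r$-differentially private and $\sum_r\epsilon_r\le\epsilon$.

The log-likelihood ratios of the rounds add, so the transcript is $\epsilon$-differentially private. The dependence of the score on $y$ is unrestricted, and the design may depend on $n,d,k,\epsilon,\Delta$ and $\alpha$. A product of additive draws is additive, so any number of non-adaptive draws counts as one round.

The matrix Bingham distribution $\mathsf{BMF}_k(B)$ has density proportional to $\exp(\operatorname{tr}(BQ))$ with respect to the uniform measure on rank-$k$ projectors $Q$. PPCA outputs one sample from $\mathsf{BMF}_k(n\epsilon A/2)$. It is a one-round algorithm with a quadratic score.

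### 3.2 Iterated PPCA

Near a known subspace, one record has less influence on the relative scores of the candidates. This permits a lower temperature at the same privacy cost.

> **Algorithm ITER-PPCA**
>
> **Inputs:** data set, rank $k$, privacy parameter $\epsilon$, number of rounds $R$, target $\alpha\in(0,1]$.
>
> 1. Set $\omega=(\alpha/16)^{\gamma_R}$ and $\alpha_r=4^{R-r+2}\,\omega^{1-2^{-r}}$ for $0\le r\le R$. Let $P_0$ be a fixed rank-$k$ projector.
> 2. For $r=1,\dots,R$, set $\epsilon_r=2^{-(R-r+1)}\epsilon$. Sample $P_r$ from $\mathsf{BMF}_k\big(\frac{n\epsilon_r}{8\alpha_{r-1}}A\big)$ conditioned on $\|P_r-P_{r-1}\|\le2\alpha_{r-1}$.
> 3. Output $\hat P=P_R$.

We assume exact sampling and make no claim about running time.

### 3.3 Other approaches

Perturbing $A$ with Laplace noise uses a score such as $-\|y-nA\|_*$, where $\|\cdot\|_*$ is the nuclear norm. This score is not additive. The resulting mechanism estimates $A$ to within $O(d/(n\epsilon))$ in operator norm (d'Orsi and Novikov, 2025). By the Davis–Kahan theorem it needs $O(d/(\epsilon\Delta\alpha))$ records, which is the benchmark for our results.

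### 3.4 Main results

We begin with the upper bound.

**Theorem 1 (Sample complexity of ITER-PPCA).** *ITER-PPCA is an $R$-round algorithm with budget $\epsilon$ and quadratic scores. It is $(\alpha,\eta)$-accurate at gap $\Delta$ whenever*

$$n\ge\frac{40\,(d+\log(1/\eta))}{\epsilon\Delta}\Big(\frac{16}{\alpha}\Big)^{\gamma_R}.$$

The next theorem matches this for every number of rounds.

**Theorem 2 (Lower bound for polynomial scores).** *Let $\epsilon\le1$, $\Delta\le1/(2k)$, $n\ge2k$, $q\ge1$ and $\alpha<(1-\eta)/(15q)$. If an $R$-round algorithm with budget $\epsilon$ and scores of degree $q$ is $(\alpha,\eta)$-accurate at gap $\Delta$, then*

$$n\ge\frac{d}{\epsilon\Delta}\Big(\frac{1-\eta}{15\,q\,\alpha}\Big)^{\gamma_R}.$$

*This holds even if accuracy is relaxed to $\mathbb P(L\le k\alpha^2)\ge1-\eta$.*

Relative to the benchmark, $R$ rounds therefore cost a factor of order $\alpha^{-1/(2^R-1)}$. For bounded degree, this factor is bounded exactly when $R\ge\log_2\log(1/\alpha)-O(1)$.

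Clipped, discontinuous or otherwise irregular scores do not change the exponents.

**Theorem 3 (Lower bound for arbitrary scores).** *There is a universal constant $c>0$ with the following property. Let $k=1$, $\epsilon\le1$, $\Delta\le1/4$ and $\alpha\le c$. Suppose an $R$-round algorithm with budget $\epsilon$ is $(\alpha,1/20)$-accurate at gap $\Delta$.*

*(a) If $R=1$, then $n\ge c\,\dfrac{d}{\epsilon\Delta\,\alpha^2}$.*

*(b) For every $R$, we have $n\ge c\,\dfrac{d^{\,1-\gamma_R/2}}{\epsilon\Delta\,\alpha^{\gamma_R}}$.*

Finally, one draw with a quadratic score cannot improve even the leading constant of PPCA.

**Theorem 4 (Exact optimality of PPCA).** *Fix $\lambda_1\ge\dots\ge\lambda_d>0$ with $\sum_i\lambda_i\le1$ and $\lambda_k>\lambda_{k+1}$, and put*

$$\Gamma=\sum_{i\le k<j}\frac1{\lambda_i-\lambda_j}.$$

*Let $n>1/\lambda_d$. For every one-round algorithm with budget $\epsilon$ and a quadratic score, some data set with this spectrum has*

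$$\mathbb E[L]\ge\frac{\Gamma}{n\epsilon+4\Gamma}.$$

*On every data set with this spectrum, PPCA has $\mathbb E[L]=(1+o(1))\,\Gamma/(n\epsilon)$ as $n\epsilon\to\infty$.*

The competing algorithm in Theorem 4 may know the spectrum, which PPCA does not.

## 4 Analysis of ITER-PPCA

### 4.1 Privacy guarantee

Round $r$ is the additive draw whose base measure is uniform on $\{Q:\|Q-P_{r-1}\|\le2\alpha_{r-1}\}$ and whose score is

$$s(Q,x)=\frac{\epsilon_r}{8\alpha_{r-1}}\,x^T(Q-P_{r-1})x .$$

On this set $|s|\le\epsilon_r/4$. Replacing a record changes both the total score and $\log Z$ by at most $\epsilon_r/2$. The round is therefore $\epsilon_r$-differentially private, and $\sum_r\epsilon_r<\epsilon$.

### 4.2 Upper bound on the error

We need a tail bound for the Bingham distribution that loses neither a logarithm nor a factor of $k$.

**Lemma 5.** *Let $B$ be symmetric with $\lambda_k(B)-\lambda_{k+1}(B)\ge g>0$, and let $P$ be its top-$k$ projector. If $Q\sim\mathsf{BMF}_k(B)$, then for $t\ge0$,*

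$$\mathbb P\Big(\|Q-P\|^2>\frac{9d+4t}{g}\Big)\le e^{-t}.$$

*Proof.* We first show that every unit vector $u\in\ker P$ satisfies

$$\mathbb E[u^TQu]\le\frac{2k\log2}{g}.\tag{1}$$

By sign symmetry, $\mathbb E[Q]$ is diagonal in an eigenbasis of $B$. So we may assume $Bu=\beta_0u$ with $\beta_0\le\lambda_{k+1}(B)$.

Put $\zeta_0=u^TQu$ and $W=\operatorname{range}(Q)\cap u^\perp$. Almost surely $\dim W=k-1$, and the range of $Q$ is spanned by $W$ and $\sqrt{\zeta_0}\,u+\sqrt{1-\zeta_0}\,w$, for a unique unit vector $w$ in $F=u^\perp\cap W^\perp$.

Under the uniform measure, $\zeta_0\sim\mathrm{Beta}(\frac k2,\frac{d-k}2)$. Invariance under the orthogonal maps fixing $u$ shows that $(W,w)$ is independent of $\zeta_0$, and that given $W$ the vector $w$ is uniform on the unit sphere of $F$.

Condition on $W$. Let $\beta_1\ge\dots\ge\beta_{d-k}$ be the eigenvalues of the compression of $B$ to $F$, and let $w_l$ be the corresponding coordinates of $w$. The range of $P$ is a $k$-dimensional subspace of $u^\perp$, so it meets $F$ nontrivially. Hence $\beta_1\ge\lambda_k(B)\ge\beta_0+g$.

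Set $\zeta_l=(1-\zeta_0)w_l^2$. Under the uniform measure, $(\zeta_0,\dots,\zeta_{d-k})$ is $\mathrm{Dirichlet}(\frac k2,\frac12,\dots,\frac12)$. The Bingham distribution tilts this law by $\exp(\sum_{l\ge0}\beta_l\zeta_l)$.

Condition also on $\zeta_2,\dots,\zeta_{d-k}$, which fixes $\zeta=\zeta_0+\zeta_1$. Write $\zeta_0=\zeta\sin^2\theta$ and $\kappa=\zeta(\beta_1-\beta_0)\ge\zeta g$. Then $\theta$ has density proportional to the integrand of

$$z(\kappa)=\int_0^{\pi/2}\sin^{k-1}\theta\;e^{-\kappa\sin^2\theta}\,d\theta .$$

On $[0,\pi/2]$ we have $\frac12\sin\theta\le\sin\frac\theta2\le\frac1{\sqrt2}\sin\theta$. Restricting the integral to $[0,\pi/4]$ and rescaling gives $z(\kappa)\ge2^{-k}z(\kappa/2)$. By Jensen's inequality,

$$\exp\big(\tfrac\kappa2\,\mathbb E[\sin^2\theta]\big)\le z(\kappa/2)/z(\kappa)\le2^k .$$

So the conditional mean of $\zeta_0$ is at most $(2k\log2)/g$, which proves (1).

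Now let $u\in\ker P$ be any unit vector. For $0\le\tau\le g/2$, the matrix $B+\tau uu^T$ has top-$k$ projector $P$ and gap at least $g-\tau$. Differentiating its log-partition function and applying (1),

$$\log\mathbb E_B\big[e^{(g/2)u^TQu}\big]=\int_0^{g/2}\mathbb E_{B+\tau uu^T}[u^TQu]\,d\tau\le2k(\log2)^2\le k .$$

The quantity $\|Q-P\|^2$ is the maximum of $u^TQu$ over unit vectors in $\ker P$. It is at most twice the maximum over a $1/4$-net, and there is such a net with at most $9^{d-k}$ points (Vershynin, 2018, Chapter 4). Markov's inequality and a union bound show that, with probability at least $1-e^{-t}$,

$$\|Q-P\|^2\le\frac4g\big(k+(d-k)\log9+t\big)\le\frac{9d+4t}g.\qquad\square$$

In particular, $(18d+8\log(1/\eta))/(\epsilon\Delta\alpha^2)$ records suffice for PPCA itself, whatever the value of $k$.

*Proof of Theorem 1.* Fix a round $r$ and put $\ell=R-r+1$. The radii are decreasing and satisfy

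$$\alpha_0\ge1,\qquad\alpha_R=\alpha,\qquad\alpha_r^2=4^\ell\omega\,\alpha_{r-1}.$$

Suppose $\|P_{r-1}-P\|\le\alpha_{r-1}$, as is true for $r=1$. Apply Lemma 5 to the unconditioned distribution of round $r$, with $g=n\epsilon_r\Delta/(8\alpha_{r-1})$ and $t=\log(2^\ell/\eta)$. Since $d\ge3$, we have $9d+4t\le5\cdot2^\ell(d+\log(1/\eta))$. Therefore

$$\frac{9d+4t}g\le4^\ell\alpha_{r-1}\,\frac{40(d+\log(1/\eta))}{n\epsilon\Delta}\le4^\ell\alpha_{r-1}\,\omega=\alpha_r^2 .$$

The ball $\{Q:\|Q-P\|\le\alpha_r\}$ thus has probability at least $1-2^{-\ell}\eta$. It lies inside the set on which we condition, so conditioning can only increase its probability. The failure probabilities of the rounds sum to less than $\eta$. $\square$

## 5 Analysis of polynomial scores

In the lower bounds we may fix the randomness of the final decoding step, since it is independent of the data and the draws. We also normalize every round as follows.

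**Lemma 6.** *An $\epsilon$-differentially private additive draw can be written so that $\mu$ is a probability measure, $s(y,0)=0$, and $|s|\le2\epsilon$ everywhere. A score of degree $q$ keeps degree $q$, and a quadratic score stays quadratic.*

*Proof.* Replace $\mu$ by the law of the draw on the all-zero data set, and $s(y,x)$ by $s(y,x)-s(y,0)$. Compare that data set with $(x,0,\dots,0)$. Privacy shows that $s(\cdot,x)$ lies almost surely in an interval of length $2\epsilon$.

Subtracting $\int s(y',x)\,\mu(dy')$ does not change the draw, and gives $|s(\cdot,x)|\le2\epsilon$ almost surely for each $x$. A general score can now be clipped to $[-2\epsilon,2\epsilon]$ without changing the law on any data set.

The coefficients of a polynomial score are linear combinations of finitely many of its values. They are therefore integrable, and both subtractions preserve the form of the score. By continuity in $x$, the bound holds for all $x$ outside a single null set of $y$. Set the score to zero there. $\square$

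### 5.1 An information identity

Fix a data set whose second moment matrix is $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Rotate all its records by a Haar-distributed orthogonal matrix $U=[u_1\cdots u_d]$ and run the algorithm. Then $A=U\Lambda U^T$ and $P=\sum_{i\le k}u_iu_i^T$. Expectations in this section are over both $U$ and the draws.

For $i\le k<j$, let $\partial_{ij}$ denote differentiation along the rotation of columns $i$ and $j$, with the draws held fixed. Thus $\partial_{ij}u_i=u_j$ and $\partial_{ij}u_j=-u_i$. Sums over $ij$ range over these $k(d-k)$ pairs.

Let $T_l$ be the total score in round $l$ and $\psi_l$ its log-partition function. The function $\psi_l$ depends only on $U$ and $y_1,\dots,y_{l-1}$. Relative to their law on the all-zero data set, the first $r$ draws have density

$$p_r=\exp\sum_{l\le r}(T_l-\psi_l).$$

By Lemma 6, these functions are smooth in $U$ with uniformly bounded derivatives. Define

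$$\sigma^{(r)}_{ij}=\partial_{ij}\log p_r,\qquad I_r=\sum_{ij}\mathbb E\big[(\sigma_{ij}^{(r)})^2\big],\qquad\Psi_r=\sum_{l\le r}\psi_l ,$$

with $\sigma^{(0)}_{ij}=0$. Let $f(U,y_1,\dots,y_r)$ be bounded and smooth in $U$ with bounded derivative. Invariance of Haar measure gives $\int\partial_{ij}(fp_r)\,dU=0$, so

$$\mathbb E[\partial_{ij}f]=-\mathbb E\big[f\,\sigma^{(r)}_{ij}\big].\tag{2}$$

**Lemma 7.** *For $1\le r\le R$,*

$$\mathbb E\big[(\sigma_{ij}^{(r)})^2\big]=-\sum_{l\le r}\mathbb E\big[\partial_{ij}^2T_l\big]-\mathbb E\big[\partial_{ij}\Psi_r\cdot\sigma_{ij}^{(r-1)}\big].$$

*Proof.* The conditional density $e^{T_l-\psi_l}$ integrates to one. Differentiate this identity twice. Given $U$ and the earlier draws, $\partial_{ij}(T_l-\psi_l)$ has mean zero, and its second moment equals the mean of $\partial_{ij}^2(\psi_l-T_l)$. Summing these orthogonal increments gives

$$\mathbb E\big[(\sigma_{ij}^{(r)})^2\big]=\mathbb E\big[\partial_{ij}^2\Psi_r\big]-\sum_{l\le r}\mathbb E\big[\partial_{ij}^2T_l\big].$$

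Since $\Psi_r$ does not depend on $y_r$, we can apply (2) to $f=\partial_{ij}\Psi_r$ with $r-1$ in place of $r$. $\square$

To relate information to error, write $\hat P_{ab}=u_a^T\hat Pu_b$. Direct calculation gives

$$\partial_{ij}\hat P_{ij}=\hat P_{jj}-\hat P_{ii},\qquad\partial_{ij}L=-2\hat P_{ij},\qquad L=\sum_{i\le k}(1-\hat P_{ii})=\sum_{j>k}\hat P_{jj}\ge\sum_{ij}\hat P_{ij}^2 .\tag{3}$$

**Lemma 8.** $\displaystyle\mathbb E\Big[\sqrt{k/L}\Big]\le3\Big(1+\frac{\sqrt{I_R}}{d\sqrt k}\Big).$

*Proof.* We use the radial test field from the proof of Hardy's inequality. For $\delta>0$ let $f_{ij}=\hat P_{ij}/\sqrt{L+\delta}$, so that $\sum_{ij}f_{ij}^2\le1$. By (3) and $L\le k$,

$$-\sum_{ij}\partial_{ij}f_{ij}=\frac{k(d-k)-dL}{\sqrt{L+\delta}}-\frac{\sum_{ij}\hat P_{ij}^2}{(L+\delta)^{3/2}}\ge\frac{k(d-k)-1}{\sqrt{L+\delta}}-d\sqrt k .$$

By (2) and Cauchy–Schwarz, the left side has expectation at most $\sqrt{I_R}$. Since $d\ge3$ and $k\le d/2$, we have $k(d-k)-1\ge kd/3$. Let $\delta\to0$ and rearrange. $\square$

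### 5.2 Proof of Theorem 2

Let the data set consist of $m=\lceil n\Delta\rceil$ copies of each of $u_1,\dots,u_k$, padded with zeros. This is possible because $km\le kn\Delta+k\le n$. The gap is at least $\Delta$, and

$$T_l=m\sum_{i\le k}s_l(y_l,u_i).$$

Along any great circle, $s_l(y_l,\cdot)$ is a trigonometric polynomial of degree at most $q$, bounded by $2\epsilon_l$. Bernstein's inequality states that such polynomials satisfy $\|f'\|_\infty\le q\|f\|_\infty$. So the spherical gradient of the score has norm at most $2q\epsilon_l$, and its second derivative along a great circle is at most $2q^2\epsilon_l$ in absolute value. Hence

$$|\partial_{ij}^2T_l|\le2mq^2\epsilon_l,\qquad\Big(\sum_{ij}(\partial_{ij}T_l)^2\Big)^{1/2}\le2mq\epsilon_l\sqrt k .$$

The derivative $\partial_{ij}\psi_l$ is the conditional mean of $\partial_{ij}T_l$, so the second bound also holds for $\psi_l$. The budgets sum to at most $\epsilon$ on every history. The vector $(\partial_{ij}\Psi_r)_{ij}$ therefore has norm at most $2mq\epsilon\sqrt k$.

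Summing Lemma 7 over $ij$ and using Cauchy–Schwarz, we obtain the recursion

$$I_r\le2mq^2\epsilon\,kd+2mq\epsilon\sqrt{k\,I_{r-1}} .\tag{4}$$

Put $J_r=\sqrt{I_r}/(qd\sqrt k)$ and $\bar N=\max(N,1)$. Since $m\epsilon/d\le N+\frac13\le\frac32\bar N$, inequality (4) implies

$$J_r^2\le3\bar N(1+J_{r-1}),\qquad J_0=0 .$$

As $1+\sqrt{15}<5$, induction gives $1+J_r\le5\bar N^{1-2^{-r}}$. Lemma 8 and Markov's inequality now yield

$$1-\eta\le\mathbb P(L\le k\alpha^2)\le3\alpha(1+qJ_R)\le15q\alpha\,\bar N^{1/\gamma_R}.$$

The hypothesis on $\alpha$ forces $\bar N>1$. So $\bar N=N$, and solving for $n$ completes the proof. $\square$

### 5.3 Proof of Theorem 4

We use a standard consequence of the Schur–Horn theorem. A positive semidefinite matrix whose rank and trace are both at most $n$ is a sum of $n$ matrices $xx^T$ with $\|x\|\le1$. Since $n>1/\lambda_d\ge d$, data sets with the given spectrum exist.

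Write $S=nU\Lambda U^T$. The draw has density $\exp(\langle M,S\rangle-\psi(S))$, where $\psi$ is convex and $G(S)=\nabla\psi(S)$ is the mean of $M$. Fix $i\le k<j$ and put $H=u_iu_i^T-u_ju_j^T$. Then $\partial_{ij}^2S=-2n(\lambda_i-\lambda_j)H$.

Let $S'$ be obtained from $S$ by exchanging $u_i$ and $u_j$. This exchange preserves Haar measure and negates $H$. Lemma 7 therefore gives

$$\mathbb E\big[(\sigma^{(1)}_{ij})^2\big]=2n(\lambda_i-\lambda_j)\,\mathbb E\langle G(S),H\rangle=n(\lambda_i-\lambda_j)\,\mathbb E\langle G(S)-G(S'),H\rangle .\tag{5}$$

Because $n\lambda_j>1$, the matrix $S-u_ju_j^T$ is positive semidefinite, with rank and trace at most $n-1$. So some data set with $nA=S$ contains the record $u_j$. Replacing that record by $u_i$ produces $S+H$. Privacy and convexity show that, for almost every $y$,

$$\langle M(y),H\rangle\ge\psi(S+H)-\psi(S)-\epsilon\ge\langle G(S),H\rangle-\epsilon .$$

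Averaging over the draw at $S'$ gives $\langle G(S)-G(S'),H\rangle\le\epsilon$. Thus (5) is at most $n\epsilon(\lambda_i-\lambda_j)$.

By (2) and (3),

$$\mathbb E\big[\hat P_{ij}\sigma^{(1)}_{ij}\big]=\mathbb E\big[\hat P_{ii}-\hat P_{jj}\big]\ge1-2\mathbb E[L].$$

Applying Cauchy–Schwarz and summing over $ij$,

$$\mathbb E[L]\ge\sum_{ij}\mathbb E\big[\hat P_{ij}^2\big]\ge(1-2\mathbb E[L])_+^2\,\frac\Gamma{n\epsilon}\ge(1-4\mathbb E[L])\,\frac\Gamma{n\epsilon}.$$

This proves the lower bound on average over $U$, and hence for some $U$.

For PPCA, the function $Q\mapsto\operatorname{tr}(AQ)$ has its unique maximum at $P$. Parametrize nearby subspaces as the spans of $u_i+\sum_{j>k}\theta_{ij}u_j$ for $i\le k$. Then

$$\operatorname{tr}(A(P-Q))=\sum_{ij}(\lambda_i-\lambda_j)\theta_{ij}^2+O(\|\theta\|^4),\qquad L=\sum_{ij}\theta_{ij}^2+O(\|\theta\|^4).$$

Laplace's method for the density proportional to $\exp(\frac{n\epsilon}2\operatorname{tr}(AQ))$ gives $\mathbb E[L]=(1+o(1))\,\Gamma/(n\epsilon)$. $\square$

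## 6 Analysis of arbitrary scores

A general score cannot be differentiated in the records, so we need different families of data sets. In this section $k=1$, $P=vv^T$ and $\hat P=\hat v\hat v^T$. The error is $\sin\angle(\hat v,v)$, which is a metric on lines.

We use the following bound on spherical caps. If $z$ is uniform on $\mathbb S^p$ with $p\ge1$, and $w$ is a fixed unit vector, then

$$\mathbb P(\sin\angle(z,w)\le\delta)\le\delta^p .\tag{6}$$

To verify it, substitute $\sin t=\delta\sin t'$ in $\int_0^{\arcsin\delta}\sin^{p-1}t\,dt$.

We first dispose of small $N$ by a packing argument. Take $\lceil n\Delta\rceil$ copies of a uniform unit vector, padded with zeros, and compare with the all-zero data set. By privacy and (6), the success probability is at most $e^{Nd+1}\alpha^{d-1}$. If $N\le C$ for a constant $C\ge1$, this is at most $(e^{2C}\alpha)^{d-1}$. By taking $c$ small in Theorem 3, we may therefore assume that $N$ exceeds any required universal constant.

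Both constructions use records of the form

$$x(z)=\sqrt{0.99}\,e_1+0.1\,z,\qquad z\perp e_1,\quad\|z\|=1 .$$

**Lemma 9.** *Suppose that $n_0\ge2n\Delta$ records have this form and the others are zero. Let $\bar A=(n/n_0)A$. Then the eigengap of $A$ is at least $\Delta$, $\sin^2\angle(v,e_1)\le1/99$, and every unit vector $w$ satisfies*

$$\|(I-ww^T)\bar Aw\|\le\sin\angle(w,v).\tag{7}$$

*Proof.* The matrix $\bar A$ has trace $1$ and top eigenvalue $\bar\lambda\ge e_1^T\bar Ae_1=0.99$. Its gap is therefore at least $0.98$, which gives the first claim. The second follows from

$$\bar\lambda\sin^2\angle(v,e_1)\le\operatorname{tr}\big((I-e_1e_1^T)\bar A\big)=0.01 .$$

The vector on the left of (7) equals $(I-ww^T)(\bar A-\bar\lambda I)(I-vv^T)w$, and $\|\bar A-\bar\lambda I\|\le1$. $\square$

### 6.1 One round

We choose a prior under which groups of records remain independent after the draw is observed. The algorithm then suffers the sampling error of about $N$ independent points.

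*Proof of Theorem 3(a).* Put $b=\lceil d/\epsilon\rceil$ and $m=\lceil2n\Delta/b\rceil$. Then $b\epsilon\le2d$, $N\le m\le3N$, and $2n\Delta\le mb\le n$. The data set contains $b$ copies of each of $x(z_1),\dots,x(z_m)$, padded with zeros.

Let $\nu$ be the uniform measure on the unit sphere of $e_1^\perp$. Draw $(z_1,\dots,z_m)$ with density proportional to $Z(\mathcal D)$ with respect to $\nu^m$. The partition function cancels in the joint law of the data and the draw, which is proportional to

$$\mu(dy)\prod_{i=1}^m e^{b\,s(y,x(z_i))}\,\nu(dz_i).$$

Given $y$, the $z_i$ are thus independent with a common law $\nu_y$. By Lemma 6, $\nu_y\le e^{4b\epsilon}\nu\le e^{8d}\nu$. For independent $z,z'\sim\nu_y$, the cap bound (6) gives

$$\mathbb P\big(\|z-z'\|\le e^{-25}\big)\le e^{8d-25(d-2)}\le\tfrac12 .\tag{8}$$

Condition on $y$, which fixes $\hat v$. If $\sin\angle(\hat v,e_1)>0.3$, the error exceeds $0.19$ by Lemma 9. Otherwise choose the sign of $\hat v$ so that $\langle\hat v,e_1\rangle>0$. Each $x(z)$ can then be written as $p+\sqrt{1-\|p\|^2}\,\hat v$, with $p\perp\hat v$ and $\|p\|\le0.4$. Define

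$$\xi(z)=(I-\hat v\hat v^T)\,x(z)x(z)^T\hat v=\sqrt{1-\|p\|^2}\;p,\qquad\Xi=\sum_{i=1}^m\xi(z_i).$$

By (7), the error is at least $\|\Xi\|/m$.

On the ball $\|p\|\le0.4$, the map $p\mapsto\sqrt{1-\|p\|^2}\,p$ has a symmetric Jacobian with eigenvalues at least $1-2\|p\|^2\ge0.68$. The map $p\mapsto x$ is $1.1$-Lipschitz there. It follows that

$$\|\xi(z)-\xi(z')\|\ge\tfrac12\|x(z)-x(z')\|=\tfrac1{20}\|z-z'\|.$$

With (8), this gives $V:=\mathbb E\|\Xi-\mathbb E\Xi\|^2\ge c_0m$ for a universal $c_0>0$. Since $m\ge N$ is large, $V\ge1$.

The centered summands are independent and have norm at most $1$. Hence $\mathbb E\|\Xi-\mathbb E\Xi\|^4\le3V^2+V\le4V^2$, and

$$\big(\mathbb E\|\Xi\|^4\big)^{1/4}\le\|\mathbb E\Xi\|+\sqrt{2V}\le\sqrt3\,\big(\mathbb E\|\Xi\|^2\big)^{1/2}.$$

The Paley–Zygmund inequality now gives $\mathbb P(\|\Xi\|^2\ge V/4)\ge(3/4)^2/9=1/16$.

In both cases the error is at least $c_1/\sqrt N$ with conditional probability at least $1/16$, for a universal $c_1>0$. The same bound then holds on some fixed data set. As $1/16>1/20$, we must have $\alpha\ge c_1/\sqrt N$. $\square$

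### 6.2 Several rounds

That prior cannot cancel a partition function that depends on earlier draws. Instead we vary the multiplicities of fixed records, since every additive score is linear in them. The next lemma is proved in the Appendix.

**Lemma 10 (Counting in $R$ rounds).** *Let $\epsilon\le1$, $m\ge30$ and $\epsilon m\ge1$. Among $m$ designated records, let $t$ equal $x^+$ and $m-t$ equal $x^-$, and fix all other records. Let $t$ be uniform on $\{0,\dots,m-1\}$. Every estimate $\hat t$ produced by an $R$-round algorithm with budget $\epsilon$ satisfies*

$$\mathbb P\Big(|\hat t-t|\ge\frac{(\epsilon m)^{2^{-R}}}{96\,\epsilon}\Big)\ge\frac14 .$$

So even for one count, matching the $O(1/\epsilon)$ error of the Laplace mechanism takes at least $\log_2\log(\epsilon m)-O(1)$ rounds.

*Proof of Theorem 3(b).* Put $m=\lceil2n\Delta/(d-1)\rceil$ and $n_0=m(d-1)$. Then $2N\le\epsilon m\le4N$ and $2n\Delta\le n_0\le n$. For each $j=2,\dots,d$, include $t_j$ copies of $x(e_j)$ and $m-t_j$ copies of $x(-e_j)$. Pad with zeros, and write $v(t)$ for the top eigenvector.

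We first show that the eigenvector determines the counts stably. For two count vectors $t,t'$, let $u=\sum_j(t_j-t'_j)e_j$. Then

$$\bar A(t)-\bar A(t')=\frac{0.2\sqrt{0.99}}{n_0}\,(e_1u^T+ue_1^T).$$

Take $w=v(t')$ and $\delta=\sin\angle(w,e_1)$. Since $|\langle u,w\rangle|\le\delta\|u\|$, the triangle inequality gives

$$\|(I-ww^T)(e_1u^T+ue_1^T)w\|\ge(1-\delta^2)\|u\|-\delta^2\|u\|.$$

Also $(I-ww^T)\bar A(t')w=0$ and $\delta^2\le1/99$. So (7) implies

$$\sin\angle(v(t),v(t'))\ge\frac{\|t-t'\|}{6n_0}.$$

Let $\hat t$ be a count vector whose eigenvector is nearest to $\hat v$. The error of $\hat v$ is then at least $\|\hat t-t\|/(12n_0)$.

Choose the $t_j$ independently and uniformly from $\{0,\dots,m-1\}$. Apply Lemma 10 to each coordinate, conditionally on the others. The expected fraction of coordinates with $|\hat t_j-t_j|\ge(\epsilon m)^{2^{-R}}/(96\epsilon)$ is at least $1/4$. With probability at least $1/7$, this fraction is therefore at least $1/8$. On that event the error is at least

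$$\frac{\sqrt{(d-1)/8}}{12\,m(d-1)}\cdot\frac{(\epsilon m)^{2^{-R}}}{96\,\epsilon}\ge\frac{c_2}{\sqrt d}\,N^{-1/\gamma_R},$$

for a universal $c_2\in(0,1)$. Accuracy requires $\alpha$ to be at least this large. Since $\gamma_R\le2$, we obtain $N\ge c_2^2\,(\alpha\sqrt d)^{-\gamma_R}$. $\square$

## 7 Conclusion

The square-root gap in the bounds of Chaudhuri, Sarwate and Sinha cannot be closed by one additive draw, whatever its score, base measure or output space. Among quadratic scores, their choice is optimal down to the leading constant. Each further adaptive draw improves the exponent, and for scores of bounded degree $\log_2\log(1/\alpha)\pm O(1)$ draws are necessary and sufficient to reach $O(d/(\epsilon\Delta\alpha))$ records.

For $R\ge2$ and arbitrary scores, Theorems 1 and 3(b) differ by a factor of $d^{\gamma_R/2}$. We do not know whether scores of high degree can gain any part of this factor. Our proofs also rely on each draw being purely private. The Gaussian mechanism is an additive draw with an unbounded score, so the same hierarchy does not hold under $(\epsilon,\delta)$-differential privacy.

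## Appendix A. A counting lemma

*Proof of Lemma 10.* Given the history, round $l$ has density $\exp(t\phi_l(y_l)-\psi_l(t))$ with respect to its law at $t=0$, where

$$\phi_l(y)=s_l(y,x^+)-s_l(y,x^-).$$

By Lemma 6, $|\phi_l|\le4\epsilon_l$. The formula defines a law for every real $t$. The function $\psi_l$ is convex, and $\psi_l'$ is the mean of $\phi_l$.

Put $a=4\epsilon$ and $G_r(t)=\sum_{l\le r}\psi_l'(t)$. Then $|G_r|\le a$, and $G_r$ depends only on $t$ and $y_1,\dots,y_{r-1}$.

Let $\pi$ be the prior, extended by zero to $\mathbb Z$, and let $p_r(y\mid t)$ be the density of the first $r$ draws. For an integer $h\ge1$, define

$$\tau_r=\frac12\sum_{t\in\mathbb Z}\int\big|\pi(t+h)\,p_r(y\mid t+h)-\pi(t)\,p_r(y\mid t)\big| .$$

This is the total variation distance between the joint law and its shift by $h$. We have $\tau_0\le h/m$.

By the chain rule and convexity,

$$\begin{aligned}
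\mathrm{KL}\big(p_r(\cdot\mid t)\,\|\,p_r(\cdot\mid t+h)\big)&=\mathbb E_t\sum_{l\le r}\big(\psi_l(t+h)-\psi_l(t)-h\psi_l'(t)\big)\\
&\le h\,\mathbb E_t\big[G_r(t+h)-G_r(t)\big].
\end{aligned}$$

Average over $t\sim\pi$ and shift the summation index in the second term. The right side becomes

$$h\sum_t\int\big(\pi(t)\,p_{r-1}(y\mid t)-\pi(t+h)\,p_{r-1}(y\mid t+h)\big)\,G_r(t+h)\le2ha\,\tau_{r-1}.$$

The triangle inequality, Pinsker's inequality and Jensen's inequality give

$$\tau_r\le\frac hm+\sqrt{ha\,\tau_{r-1}} .$$

Since $am\ge1$ and $1+\sqrt3<3$, induction yields $\tau_r\le3ha\,(am)^{-2^{-r}}$.

Let $h_0=(am)^{2^{-R}}/(6a)$ and $h=\max(1,\lfloor h_0\rfloor)$. If $h_0\ge1$, the last bound gives $\tau_R\le1/2$. If $h_0<1$, then $h=1$, and privacy of the transcript gives

$$\tau_R\le\frac1m+\frac{e^\epsilon-1}{e^\epsilon+1}\le\frac12 .$$

The events $\{|\hat t-t|<h/2\}$ and $\{|\hat t-(t-h)|<h/2\}$ are disjoint, and their probabilities differ by at most $\tau_R$. So the first has probability at most $3/4$. Finally,

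$$\frac h2\ge\frac{h_0}4\ge\frac{(\epsilon m)^{2^{-R}}}{96\,\epsilon}.\qquad\square$$
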